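# SET PACKING POLYTOPES WITH A CARDINALITY CONSTRAINT: WHEN CLIQUE AND ODD CYCLE INEQUALITIES SUFFICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary set packing system, strengthened by any family of odd cycle inequalities, together with an equation that fixes the size $k$ of the packing. We prove that the resulting polytope is integral for every $k$ if and only if it is integral for $k=2$ and the system without the equation is integral on the non-neighbors of each node. For all clique inequalities, with or without all odd hole inequalities, this gives a characterization by forbidden induced subgraphs. In particular, the clique inequalities suffice for every $k$ exactly when the graph is claw-free and the neighbors and the non-neighbors of each node induce perfect graphs. We also characterize the h-perfect claw-free graphs, and the directed graphs for which the usual relaxation and the odd directed cycle inequalities describe the $p$-median polytope for every $p$.

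*Key words and phrases.* Set packing, cardinality constraint, perfect graphs, quasi-line graphs, odd cycle inequalities, $p$-median problem.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph. Let $\mathcal K$ be a family of cliques that covers all nodes and all edges, and let $\mathcal C$ be a possibly empty family of node sets of odd cycles. We write $x(W)$ for $\sum_{v\in W}x(v)$. For an integer $k$, consider the system

$$
\begin{aligned}
x(V)&=k, &&&(1)\\
x(v)&\ge 0 &&\forall v\in V, &(2)\\
x(K)&\le 1 &&\forall K\in\mathcal K, &(3)\\
x(C)&\le (|C|-1)/2 &&\forall C\in\mathcal C. &(4)
\end{aligned}
$$

Every set packing system $Mx\le \mathbf 1$, $x\ge0$, where $M$ is a 0-1 matrix with no zero column, has the form (2)-(3).

We call the polytope $R$ defined by (2)-(4) a *relaxation* of $G$. Its integer points are the incidence vectors of the stable sets, whose convex hull is denoted by $STAB(G)$. The relaxation given by all cliques is $QSTAB(G)$, and the one given by all cliques and all odd holes is $HSTAB(G)$. An *odd hole* is an induced odd cycle with at least five nodes, and an *odd antihole* is the complement of an odd hole.

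Let $R_k$ be the polytope defined by (1)-(4). We say that $R$ is *level integral* if $R_k$ is integral for every integer $k$. An empty polytope counts as integral. Our subject is the characterization of level integral relaxations.

Without equation (1), the polytope $QSTAB(G)$ is integral exactly when $G$ is perfect [14, 18]. Graphs for which $HSTAB(G)$ is integral are called *h-perfect*. Equation (1) can destroy integrality, as it does for the *claw* $K_{1,3}$. It can also create integrality, as it does for the clique relaxation of an odd hole. Calvillo [11] showed that it preserves the integrality of $STAB(G)$ for all $k$ precisely when $G$ has no induced claw. The second effect is known for circular-ones matrices [8], and is central to the description of the stable set polytope of quasi-line graphs [16].

Baïou and Barahona studied level integrality for the $p$-median problem, which is a stable set problem with a cardinality constraint [1]. They proved that the odd directed cycle inequalities complete the usual relaxation for $Y$-free graphs [3] and for restricted $Y$-graphs [2]. The latter paper is our starting point. They later characterized the directed graphs for which the usual relaxation suffices [4], and the oriented graphs for which it suffices after adding these inequalities [5, 6]. Related work appears in [7, 21]. Here we treat all relaxations of all graphs.

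Let $N(v)$ be the set of neighbors of $v$, and let $N[v]=N(v)\cup\{v\}$. The graph is *quasi-line* if every $N(v)$ is the union of two cliques. A set $W$ is *dominating* if every node outside $W$ has a neighbor in $W$. Define
$$R^v=\{x\in R : x(u)=0 \text{ for all } u\in N[v]\}.$$
Our main result, Theorem 9, is the following.

> *A relaxation $R$ is level integral if and only if $R_2$ is integral and $R^v$ is integral for every node $v$.*

To make this explicit we need two more definitions. The graph $C_n^2$ is obtained from a cycle on $n$ nodes by joining the nodes at distance two. A *skewed prism* is the line graph of a multigraph with at least five vertices that consists of three internally disjoint paths between two vertices, where two of the paths have odd length and one has even length. The name is taken from [9], but our definition excludes $K_4$. We prove:

- $QSTAB(G)$ is level integral if and only if $G$ is claw-free and, for every odd hole or odd antihole, each other node has both a neighbor and a non-neighbor in it. This can be tested in polynomial time (Theorem 10).
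- $HSTAB(G)$ is level integral if and only if $G$ is quasi-line and every induced skewed prism, $C_{10}^2$, and odd antihole with at least seven nodes is dominating (Theorem 16).

For the second statement we characterize the h-perfect claw-free graphs (Theorem 15). This extends results of Cao and Nemhauser [12] for line graphs, and of Bruhn and Stein [10] for the $K_4$-free case. Finally, Theorem 20 answers the question of [5, 6] for directed graphs in which opposite arcs are allowed.

Section 2 collects the polyhedral facts that we use, the deepest of which is a theorem of Chudnovsky and Seymour [13]. The main result is proved in Section 3. Sections 4, 5 and 6 deal with clique inequalities, odd hole inequalities and the $p$-median polytope.

## 2. Polyhedral preliminaries

Every relaxation is down-closed in the nonnegative orthant. If $x$ vanishes on a node of an odd cycle $C$, then (4) follows from (3), because the remaining nodes of $C$ can be paired along edges. Hence $QSTAB(G)^v$ and $HSTAB(G)^v$ can be identified with $QSTAB(G-N[v])$ and $HSTAB(G-N[v])$.

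**Remark 1.** Let $S$ and $S'$ be stable sets of a claw-free graph, with $|S'|>|S|$. The graph induced by $S\triangle S'$ has maximum degree at most two. So one of its components is an induced path $P$ with both ends in $S'$, possibly a single node. We call $P$ an *augmenting path*.

The number $|P|$ is odd, the sets $S\triangle P$ and $S'\triangle P$ are stable, and no edge joins $P$ to $S\setminus P$. Moreover, a node outside $S\cup P$ with no neighbor in $S$ cannot be adjacent to an interior node of $P$, since this would give a claw.

**Lemma 2** (Calvillo [11]). *If $G$ is claw-free, $x\in STAB(G)$ and $x(V)=k$ is an integer, then $x$ is a convex combination of stable sets of size $k$.*

*Proof.* Write $x=\sum\lambda_S\chi^S$ as a convex combination of incidence vectors of stable sets, with $\sum\lambda_S|S|^2$ minimum. If two sets with positive weight differ in size by at least two, exchanging an augmenting path between them decreases this sum. So the sizes take at most two consecutive values. Their average is the integer $k$, hence they all equal $k$. ∎

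**Lemma 3.** *If $R$ is a relaxation of $G$ and $R_2$ is integral, then $G$ is quasi-line.*

*Proof.* Suppose that $N(v)$ is not the union of two cliques. Then some $W\subseteq N(v)$ induces an odd cycle in the complement of $G$, say $|W|=2t+1$. Let $x$ be $1/(t+1)$ on $W\cup\{v\}$ and zero elsewhere. Then $x(V)=2$.

If $t=1$, then $x$ is the average of two stable sets, so $x\in R$. If $t\ge2$, then (3) holds because a clique has at most $t$ nodes in $W$, and (4) holds because all entries are at most $1/3$. Thus $x\in R_2$. But $x(v)>0$, and no stable set of size two in the support of $x$ contains $v$. ∎

**Lemma 4.** *If $R$ is level integral, then $R^v$ is integral for every $v$.*

*Proof.* Let $x\in R^v$. Obtain $x'$ by raising the entry at $v$ to the value in $[0,1)$ that makes $x'(V)$ an integer. Inequalities (3) still hold. If a cycle $C\in\mathcal C$ contains $v$, then $x'$ vanishes on the two neighbors of $v$ along $C$. The other $|C|-3$ nodes can be paired along edges, so (4) holds too. Therefore $x'\in STAB(G)$, and hence $x\in STAB(G)$. ∎

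A graph is a *fuzzy circular interval graph* if it has the following representation. There is a map $\phi$ from $V$ to a circle, and a family of closed intervals of the circle, each with two distinct ends. No interval contains another, and no point is an end of two intervals. Moreover:

- any two adjacent nodes are mapped into a common interval;
- any two nodes mapped into an interval $I$ are adjacent, except possibly when their images are the two ends of $I$.

Given a list of $2r+1$ cliques, let $T$ be the set of nodes that lie in at least two of them. The inequality $x(T)\le r$ is valid for $STAB(G)$ and is called an *Edmonds inequality*.

**Theorem 5** (Chudnovsky and Seymour [13], see also [16]). *Let $G$ be a connected quasi-line graph that is not a fuzzy circular interval graph. Then $STAB(G)$ is described by nonnegativity, clique and Edmonds inequalities.*

The next lemma is essentially contained in [16]. We prove it with the cyclic coloring used for proper circular arc graphs in [19].

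**Lemma 6.** *Let $G$ be a connected fuzzy circular interval graph and let $k$ be an integer. Then $QSTAB(G)_k\subseteq STAB(G)$.*

*Proof.* We may assume that $|V|\ge2$ and $k\geq 1$. It suffices to treat a rational point $x=w/q$, with $w$ integral. Replace each node $v$ by $w(v)$ pairwise adjacent copies with the same image. The same intervals represent the new graph. It has $kq$ nodes, and its cliques have size at most $q$. A proper $q$-coloring of it expresses $x$ as an average of stable sets of $G$.

List the nodes in clockwise order and color them cyclically with $q$ colors. This is consistent around the circle because $q$ divides $kq$. It remains to order the nodes that have the same image.

For an interval $I$, let $A$, $M$ and $B$ be the sets of nodes mapped to its first end, its interior and its last end. Put $d=|A|+|M|+|B|-q$. If $d\le0$, these nodes receive distinct colors.

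Suppose $d>0$. The sets $A\cup M$ and $M\cup B$ are cliques, so every clique in $A\cup B$ has size at most $q-|M|$. By König's theorem there are disjoint nonadjacent pairs $a_i\in A$, $b_i\in B$, for $1\le i\le d$. Place $a_1,\dots,a_d$ first in $A$, and $b_1,\dots,b_d$ last in $B$. Since $d\le|A|\le q$, the only pairs with equal colors in $I$ are the pairs $a_i,b_i$.

No point is an end of two intervals, so these choices are compatible. Every edge lies in an interval, and thus the coloring is proper. ∎

## 3. Characterization of the level integral relaxations

We show that equation (1) makes every facet with dominating support redundant, apart from the clique inequalities. The key step is to rearrange the cliques of an Edmonds inequality so that they also cover the neighbors of its support.

**Lemma 7.** *Let $G$ be quasi-line. Let $x(T)\le r$, with $r\ge2$, be an Edmonds inequality that defines a facet of $STAB(G)$. Then there are $2r+1$ cliques that cover each node of $T$ twice, and cover each node outside $T$ that has a neighbor in $T$.*

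*Proof.* Call a list of cliques $K_1,\dots,K_{2r+1}$ *admissible* if each node of $T$ lies in exactly two members and each other node lies in at most one. We obtain such a list by deleting nodes from the cliques that define the inequality.

**Claim 1.** *In an admissible list, $K_i\setminus K_j$ contains a node of $T$ whenever $i\ne j$.*

A stable subset of $T$ of size $r$ meets exactly $2r$ members of the list. If all such sets met $K_j$, the facet would satisfy $x(K_j\cap T)=1$. This is impossible, because $STAB(G)$ is full-dimensional and, as $r\ge2$, this equation is not a multiple of $x(T)=r$. So one of these sets misses $K_j$. It then meets $K_i$, which proves the claim.

**Claim 2.** *Let $z$ lie in no member of an admissible list, and let $z$ have a neighbor in $K_i\cap K_j$. Then $K_i$ and $K_j$ can be replaced by two cliques with the same union and the same intersection, so that $z$ is adjacent to all nodes of the new set $K_i\setminus K_j$.*

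Let $u\in K_i\cap K_j$ be adjacent to $z$. The set $(K_i\triangle K_j)\cup\{z\}$ is contained in $N(u)$, so it can be partitioned into cliques $X$ and $Y$ with $z\in X$. The required cliques are
$$(K_i\cap K_j)\cup(X\setminus\{z\})\qquad\text{and}\qquad (K_i\cap K_j)\cup Y.$$
This proves the claim. The new list is admissible and covers the same nodes.

Now take an admissible list that covers as many nodes as possible. Suppose that an uncovered node $z$ has a neighbor in $T$, lying in $K_i\cap K_j$. By Claim 2 we may assume that $z$ is adjacent to all of $K_i\setminus K_j$. By Claim 1 this set contains a node of $T$. That node also lies in some $K_l$ with $l\notin\{i,j\}$.

No node lies in three members, so $K_i\cap K_l\subseteq K_i\setminus K_j$. Thus $z$ is adjacent to all of the nonempty set $K_i\cap K_l$. Apply Claim 2 to $K_i$ and $K_l$. Their intersection does not change, so $z$ is adjacent to every node of the new $K_i$. Adding $z$ to $K_i$ contradicts the choice of the list. ∎

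**Theorem 8.** *Let $G$ be quasi-line, let $k$ be an integer and let $x\in QSTAB(G)_k$. Suppose that for every node $v$, the restriction of $x$ to $G-N[v]$ belongs to $STAB(G-N[v])$. Then $x$ is a convex combination of stable sets of size $k$.*

*Proof.* By Lemma 2 it suffices to prove that $x\in STAB(G)$. If $G$ is disconnected, each component lies in some $G-N[v]$, and $STAB(G)$ is the product of the polytopes of the components. If $G$ is a connected fuzzy circular interval graph, we use Lemma 6.

In the remaining case suppose that $x\notin STAB(G)$. By Theorem 5, $x(T)>r$ for some Edmonds inequality that defines a facet. We have $r\ge2$, since $x$ satisfies the clique inequalities. By hypothesis $T$ is not contained in any $V\setminus N[v]$, so $T$ is dominating. Adding the inequalities of the cliques given by Lemma 7, we obtain
$$x(T)+k=2x(T)+x(V\setminus T)\le 2r+1.$$
Since $k\ge x(T)>r$ and $k$ is an integer, $k\ge r+1$. Hence $x(T)\le r$, a contradiction. ∎

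**Theorem 9.** *A relaxation $R$ of a graph $G$ is level integral if and only if*

(a) *$R_2$ is integral, and*

(b) *$R^v$ is integral for every node $v$.*

*If $R\subseteq QSTAB(G)$, then (a) can be replaced by the condition that $G$ is quasi-line.*

*Proof.* All the conditions are necessary, by Lemmas 3 and 4.

Assume (a) and (b), and let $x\in R_k$. If $k\le1$, then $x$ is zero or a convex combination of unit vectors. So let $k\ge2$. By Lemma 3, $G$ is quasi-line.

Suppose that $x(K)>1$ for some clique $K$. Since $x(V)\ge2$, there is a vector $x'$ with $0\le x'\le x$, $x'(V)=2$ and $x'(K)=\min\{2,x(K)\}>1$. Then $x'\in R_2\setminus STAB(G)$, contrary to (a). So $x\in QSTAB(G)$.

Setting $x$ to zero on $N[v]$ gives a point of $R^v$, which lies in $STAB(G)$ by (b). Theorem 8 now shows that $x$ is a convex combination of integer points of $R_k$.

Condition (a) was used only to show that $G$ is quasi-line and that $x\in QSTAB(G)$. This gives the last assertion. ∎

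## 4. Clique inequalities

We use the theorem of Parthasarathy and Ravindra [20]: a claw-free graph is perfect if and only if it has no odd hole and no odd antihole.

**Theorem 10.** *For a graph $G$ the following are equivalent.*

(a) *$QSTAB(G)$ is level integral.*

(b) *$G$ is claw-free, and $G[N(v)]$ and $G-N[v]$ are perfect for every node $v$.*

(c) *$G$ is claw-free and, for every odd hole or odd antihole $W$, each node outside $W$ has a neighbor and a non-neighbor in $W$.*

(d) *Let $w\in\mathbb Z_+^V$, and let $q$ be a positive integer that divides $w(V)$ and satisfies $w(K)\le q$ for every clique $K$. Then $w$ is the sum of the incidence vectors of $q$ stable sets of equal size.*

*These conditions can be tested in polynomial time.*

*Proof.* A graph is the union of two cliques exactly when it is perfect and has no stable set of size three. So $G$ is quasi-line exactly when it is claw-free and all graphs $G[N(v)]$ are perfect. Thus (a) and (b) are equivalent by Theorem 9 and [14, 18]. The equivalence of (b) and (c) follows from [20].

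Applying (d) to the rational points $w/q$ of $QSTAB(G)_k$ gives (a). For the converse we use the usual induction on $q$. Let $k=w(V)/q$. By (a), $w/q$ is a convex combination of stable sets of size $k$. Let $S$ be one with positive weight. Then $S$ lies in the support of $w$, and meets every clique $K$ with $w(K)=q$. Hence $w-\chi^S$ is nonnegative, has total weight $k(q-1)$, and has weight at most $q-1$ on each clique. It is zero if $q=1$, and otherwise the induction hypothesis applies.

Condition (b) can be tested with the recognition algorithm for claw-free perfect graphs [15]. ∎

## 5. Odd hole inequalities

An *obstruction* is a skewed prism, the graph $C_{10}^2$, or an odd antihole with at least seven nodes. The *5-wheel* consists of a hole of length five and a node adjacent to all of it.

**Lemma 11.** *No obstruction is h-perfect.*

*Proof.* On an antihole with $2t+1\ge7$ nodes, the constant vector $1/t$ belongs to $HSTAB$ and its sum exceeds the stability number 2. On $C_{10}^2$, the constant vector $1/3$ belongs to $HSTAB$ and its sum exceeds the stability number 3.

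Consider a skewed prism, defined by an even path $P_0$ of length $\ell$ and odd paths $P_1,P_2$. These paths form a multigraph with $2r+1$ vertices and $2r+2$ edges. Give the value $1/2-1/(4\ell)$ to each edge of $P_0$, and the values $1/4,3/4,\dots,1/4$ along each of $P_1$ and $P_2$. The sum on each path is half its length minus $1/4$.

The sum at each vertex is at most one. Each of the two odd cycles $P_0\cup P_i$ satisfies (4) with equality. This accounts for all cliques and odd holes of the line graph. The total is $r+1/4$, whereas a matching has at most $r$ edges. ∎

In Lemmas 12, 13 and 14, *$G$ is a quasi-line graph with no induced obstruction.*

**Lemma 12.** *If a node $v$ outside an odd hole $C$ has a neighbor in $C$, then it has exactly two, and they are consecutive.*

*Proof.* The set $N(v)\cap C$ is covered by two cliques, so it has at most four nodes. It induces no isolated node, because $G$ is claw-free. So if it has more than two nodes, it is the union of two distinct edges of $C$.

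View $C$ as the line graph of an odd cycle whose vertices are the edges of $C$. Then $v$ corresponds to one more edge between two distinct vertices. Thus $C\cup\{v\}$ induces a skewed prism, a contradiction. ∎

A nonempty clique $K$ is *simplicial* if $N(v)\setminus K$ is a clique for every $v\in K$.

**Lemma 13.** *If $G$ is not perfect, then it has an odd hole and a simplicial clique.*

*Proof.* By [20] there is an odd hole $C=c_1,\dots,c_m$. Indices are taken modulo $m$. Let $X_i$ be the set of nodes outside $C$ whose neighbors in $C$ are $c_i$ and $c_{i+1}$. It is a clique, since otherwise there is a claw at $c_i$. Suppose that none of the cliques $K_i=X_i\cup\{c_i,c_{i+1}\}$ is simplicial.

By Lemma 12, $N(c_i)\setminus K_i$ and $N(c_{i+1})\setminus K_i$ are cliques. So some $u_i\in X_i$ has two nonadjacent neighbors outside $K_i$. As there is no claw at $u_i$, each of $c_i,c_{i+1}$ is adjacent to one of them. We can therefore name them $a_i\in X_{i-1}$ and $b_i\in X_{i+1}$.

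The path $a_i,c_i,c_{i+1},b_i$ is induced. Hence any partition of $N(u_i)$ into two cliques separates $c_i$ from $c_{i+1}$. It follows that
$$N(u_i)\setminus C\subseteq X_{i-1}\cup X_i\cup X_{i+1}.\tag{5}$$

Suppose that $u_i$ and $u_{i+1}$ are not adjacent. If $a_i$ and $b_{i+1}$ are adjacent, then $a_i,u_i,c_{i+1},u_{i+1},b_{i+1}$ is a hole of length five, by (5). Otherwise, replacing $c_i$ by $a_i,u_i$ and $c_{i+2}$ by $u_{i+1},b_{i+1}$ in $C$ gives a hole of length $m+2$. In both cases $c_i$ has at least three neighbors in an odd hole, contrary to Lemma 12.

So $u_i$ and $u_{i+1}$ are adjacent for all $i$. By (5), the nodes $c_1,u_1,\dots,c_m,u_m$ induce $C_{2m}^2$. Therefore $m\ge7$. Replace $c_2$ by $u_1,u_2$ and $c_5$ by $u_4,u_5$ in $C$. This gives an odd hole in which $c_2$ has four neighbors, again contrary to Lemma 12. ∎

The rank facets of claw-free graphs were described in [17]. For the case that we need, we give a direct argument modeled on the ear decomposition of factor-critical graphs.

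**Lemma 14.** *If $x(V)\le r$ defines a facet of $STAB(G)$ and $r\ge2$, then $G$ is an odd hole.*

*Proof.* The maximum stable sets have size $r$. Every clique $K$ is missed by one of them, since otherwise the facet would satisfy $x(K)=1$. The graph is not perfect, so by Lemma 13 it has a simplicial clique $K$.

Let $S$ be a maximum stable set that misses $K$. Each node of $K$ has exactly one neighbor in $S$. Choose $t\in K$, let $s$ be its neighbor in $S$, and put $S_0=S\setminus\{s\}$. Let $F$ be the set of nodes outside $S_0$ with no neighbor in $S_0$. Since $|S_0|=r-1$, the set $F$ is a clique. It contains $s$ and $t$.

Let $F'$ be the set of nodes outside $F$ that are adjacent to all of $F$. A node of $F'$ is adjacent to $s$ and to a node of $S_0$, so it is not in $K$. Thus $F'\subseteq N(t)\setminus K$, and $F\cup F'$ is a clique.

Take a maximum stable set $S'$ that misses $F\cup F'$, and an augmenting path $P$ for $S_0$ and $S'$. Since $S'$ misses $F$, the path has at least three nodes. By Remark 1, only its ends have neighbors in $F$. Each node of $F$ is adjacent to an end, because $S_0\triangle P$ is a maximum stable set. Neither end is adjacent to all of $F$, because $S'$ misses $F'$.

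So each end has a neighbor in $F$ that is not adjacent to the other end. These two nodes and $P$ form an odd hole $C$. Write $|C|=2h+1$. The set $S_1=S_0\setminus P$ has $r-h$ nodes, is disjoint from $C$, and has no neighbor in $C$.

If every maximum stable set has $h$ nodes in $C$, then the facet satisfies $x(C)=h$, and so $V=C$. Otherwise take a maximum stable set $S''$ with $|S''\setminus C|>r-h$. Let $P'$ be an augmenting path for $S_1$ and $S''\setminus C$. Only its ends can have neighbors in $C$.

If all these neighbors lie in one edge of $C$, we can add $h$ nodes of $C$ to $S_1\triangle P'$ and obtain a stable set of size $r+1$. Hence, by Lemma 12, $P'$ has two distinct ends, and they are attached to two distinct edges of $C$. Since $|P'|$ is odd, $C\cup P'$ induces a skewed prism, a contradiction. ∎

**Theorem 15.** *A claw-free graph is h-perfect if and only if it has no induced 5-wheel and no induced obstruction.*

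*Proof.* Induced subgraphs of h-perfect graphs are h-perfect. The obstructions are not h-perfect by Lemma 11, and the 5-wheel is not h-perfect by Lemmas 2 and 3.

Conversely, let $G$ be claw-free with none of these induced subgraphs. The set $W$ in the proof of Lemma 3 would give a claw, a 5-wheel or an odd antihole with at least seven nodes. So $G$ is quasi-line. We may assume that it is connected and not perfect. Let $C$ and $K$ be the odd hole and the simplicial clique given by Lemma 13.

Form $G'$ by adding a node $z$ adjacent to all of $K$, and a node $z'$ adjacent only to $z$. This graph is connected, and it is quasi-line because $K$ is simplicial. The vector equal to $1/2$ on $C\cup\{z'\}$ and zero elsewhere has an integer sum and lies in $QSTAB(G')\setminus STAB(G')$. By Lemma 6, $G'$ is not a fuzzy circular interval graph.

By Theorem 5, $STAB(G')$ is described by nonnegativity and inequalities with 0-1 coefficients. The same is then true of its face $STAB(G)$. Let $x(T)\le r$ define a facet of $STAB(G)$. If $r=1$, then $T$ is a clique. If $r\ge2$, the inequality also defines a facet of $STAB(G[T])$, and Lemma 14 shows that $T$ is an odd hole. ∎

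**Theorem 16.** *The polytope $HSTAB(G)$ is level integral if and only if $G$ is quasi-line and every induced obstruction is dominating.*

*Proof.* By Theorem 9, level integrality holds exactly when $G$ is quasi-line and each $G-N[v]$ is h-perfect. A quasi-line graph has no induced claw or 5-wheel. A set is not dominating exactly when it lies in some $G-N[v]$. The result follows from Theorem 15. ∎

## 6. The $p$-median polytope

Let $D=(U,A)$ be a directed graph with no loops and no parallel arcs. Opposite arcs are allowed. Let $\delta^+(u)$ be the set of arcs leaving $u$. As in [2], let $PC_p(D)$ be the polytope defined by

$$
\begin{aligned}
y(U)&=p,\\
x(\delta^+(u))+y(u)&=1 &&\forall u\in U,\\
0\le x(u,v)&\le y(v) &&\forall (u,v)\in A,\\
0\le y(u)&\le 1 &&\forall u\in U,\\
x(C)&\le(|C|-1)/2 &&\text{for the arc set } C \text{ of each odd directed cycle.}
\end{aligned}
$$

The convex hull of its integer points is the *$p$-median polytope*.

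The *conflict graph* $I(D)$ has node set $A$. Two arcs are adjacent in it if they have the same tail, or if the head of one is the tail of the other. After eliminating $y$, the first equation becomes $x(A)=|U|-p$. The other constraints define a relaxation $R(D)$ of $I(D)$, whose cliques are the sets $\delta^+(u)$ and $\{(u,v)\}\cup\delta^+(v)$. So $PC_p(D)$ is integral for all $p$ exactly when $R(D)$ is level integral.

**Lemma 17.** $HSTAB(I(D))\subseteq R(D)\subseteq QSTAB(I(D))$.

*Proof.* An odd directed cycle gives a triangle or an odd hole of $I(D)$. This proves the first inclusion.

Let $Q$ be a clique of $I(D)$, and suppose its arcs have $m$ distinct tails. For any two of these tails $u,u'$, either $Q\cap\delta^+(u)=\{(u,u')\}$ or $Q\cap\delta^+(u')=\{(u',u)\}$. Otherwise $Q$ would contain two nonadjacent arcs. Each tail accounts for at most one pair in this way, so $\binom m2\le m$.

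If $m\le2$, then $Q$ is contained in one of the cliques defining $R(D)$. If $m=3$, then $Q$ is a directed triangle. ∎

**Lemma 18.** *The graph $I(D)$ is quasi-line if and only if the following hold for every arc $(u,v)$.*

(i) *At most two arcs enter $u$.*

(ii) *Suppose that $(a,u)$ and $(a',u)$ are distinct arcs with $a,a'\ne v$. Then every arc leaving $v$ enters $a$ or $a'$. If both $(v,a)$ and $(v,a')$ are arcs, then $\delta^+(u)=\{(u,v)\}$.*

*Proof.* The neighbors of $(u,v)$ are the arc $(v,u)$, if present, and the arcs of
$$J=\{(a,u)\in A:a\ne v\},\quad O=\{(u,c)\in A:c\ne v\},\quad O'=\{(v,b)\in A:b\ne u\}.$$
The nonadjacent pairs among them are:

- two arcs entering $u$;
- an arc of $O$ and an arc of $O'$;
- arcs $(a,u)\in J$ and $(v,b)\in O'$ with $a\ne b$.

So (i) is necessary. Assume it. If $|J|\le1$, the neighborhood is covered by the cliques $J\cup O$ and $\delta^+(v)$.

If $J=\{(a,u),(a',u)\}$, these two arcs must go to different cliques. An arc of $O'$ can join $(a,u)$ only if it is $(v,a)$, and similarly for $a'$. The arcs of $O$ can join a clique exactly when it contains no arc of $O'$. So a cover by two cliques exists exactly when (ii) holds. ∎

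Call a set of arcs *bad* if it is one of the following:

- an odd hole of $I(D)$ that is not the arc set of a directed cycle;
- an odd antihole of $I(D)$ with at least seven nodes;
- the arcs of a directed cycle of length five, together with their opposites.

A set of the third kind induces $C_{10}^2$ in $I(D)$.

**Lemma 19.** *If $D$ satisfies (i) and (ii), then $R(D)$ is integral if and only if $D$ has no bad set.*

*Proof.* For a bad set $W$ of the first kind, $\frac12\chi^W$ lies in $R(D)\setminus STAB(I(D))$. For the other two kinds, $R(D)$ is not integral by Lemmas 11 and 17.

Assume that there is no bad set. Then $R(D)=HSTAB(I(D))$. By Theorem 15, it remains to exclude skewed prisms and $C_{10}^2$ from $I(D)$.

Let $C$ be an odd hole, hence a directed cycle. Let $u^-,u,v,v^+$ be consecutive nodes of $D$ on it, and let $(w,u)$ be an arc outside $C$. If $w\ne v$, then (ii) gives $w=v^+$. Replacing $(v,v^+)$ by $(v^+,u)$ in $C$ then gives an odd hole with two arcs leaving $v^+$, which is a bad set.

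So every arc whose head is on $C$ belongs to $C$ or is opposite to an arc of $C$. It follows that any other directed cycle of length at least three through a node of $C$ is the reverse of $C$.

Consider a skewed prism, with paths $P_0,P_1,P_2$ as in Lemma 11. If both sets $P_0\cup P_i$ are holes, they are distinct directed cycles with a common arc, which we have just excluded. Otherwise one of them is a triangle and the other is a hole, and some arc has four neighbors in that hole. But an arc outside a directed cycle is adjacent to at most three of its arcs.

Finally, $C_{10}^2$ contains two disjoint holes of length five with an edge between them. They would be directed cycles with a common node of $D$. So they would be the reverse of each other, and would form a bad set. ∎

**Theorem 20.** *The polytope $PC_p(D)$ equals the $p$-median polytope for every integer $p$ if and only if $D$ satisfies (i) and (ii), and every bad set is dominating in $I(D)$.*

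*Proof.* For an arc $e$, let $D_e$ be obtained from $D$ by deleting $e$ and its neighbors in $I(D)$. The face $R(D)^e$ can be identified with $R(D_e)$. By Theorem 9 and Lemmas 17 and 18, $R(D)$ is level integral exactly when (i) and (ii) hold and every $R(D_e)$ is integral.

Conditions (i) and (ii) pass to $D_e$. So by Lemma 19, the last requirement says that no $D_e$ contains a bad set. Equivalently, every bad set of $D$ is dominating. ∎
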